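# The Price of Silence in Multi-Agent Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best arm identification in Multi-Agent Multi-Armed Bandits (MAMABs) whose agents cannot communicate. Rewards are Gaussian and follow a known, connected factor graph. Each agent sees only the rewards of its own factors and must announce its part of the best global action. We assume that this action is unique and that every factor depends, however weakly, on each of its agents. We prove an instance-specific sample complexity lower bound, expressed through the cuts of the graph. We give a deterministic algorithm, VoP (Verify-or-Protest), that matches it within a factor 4 as the error probability tends to zero. In this limit, we also determine the worst-case ratio between the sample complexities without and with communication. It is exactly $K^{d-1}$, where $K$ is the number of actions per agent and $d$ is the maximal number of agents per factor. No larger ratio is needed on any graph, and no smaller ratio is possible even on trees.

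## 1. Introduction

In best arm identification, a learner must find the arm of highest mean, with error probability at most $\delta$, from as few samples as possible. When $\delta$ is small, the required number of samples is proportional to $\log(1/\delta)$, and the coefficient solves an instance-specific optimization problem (Garivier & Kaufmann, 2016). Vannella, Proutiere and Jeong (2023a) derived this coefficient, $2T^\star_\theta$, for MAMABs, where an arm is a tuple of actions, one per agent, and the reward is a sum of local terms. Their algorithm, MF-TaS, uses a Mean Field (MF) allocation in which every agent tracks its own action frequencies. It is nevertheless centralized, since the allocation and the stopping rule use the rewards of the whole network. They ask for distributed implementations and for their communication complexity.

We investigate how far this direction can go by removing communication altogether. Agents send no messages and do not see each other's actions. We call such algorithms *silent*.

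One might expect the cost to be unbounded. An agent's best action can depend on rewards observed far away, and news of these rewards can travel only through the effect of actions on shared rewards. Sending one bit with error probability $\delta$ through an effect of size $\eta$ takes about $\log(1/\delta)/\eta^2$ rounds, and $1/\eta^2$ can be arbitrarily larger than $T^\star_\theta$. We show that the cost is bounded, and we compute it.

**Contributions.** Our results concern connected factor graphs, and instances with a unique best action in which every factor depends on each of its agents.

*1) Sample complexity lower bound.* We introduce a characteristic time $T^{\rm cut}_\theta$ with one term for each cut of the graph. Every silent $\delta$-PAC algorithm needs at least $(\frac12-o(1))T^{\rm cut}_\theta\log(1/\delta)$ rounds in expectation, even with shared randomness.

*2) The VoP algorithm.* We give a deterministic silent algorithm that uses at most $(2+o(1))T^{\rm cut}_\theta\log(1/\delta)$ rounds in expectation. It is therefore asymptotically optimal within a factor 4 on every instance. We do not claim that it is computationally efficient.

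*3) The exact worst-case price of silence.* We prove that $T^{\rm cut}_\theta\le K^{d-1}T^\star_\theta$, whatever the size of the network and however weak its interactions. We also construct trees on which every silent algorithm loses a factor arbitrarily close to $K^{d-1}$.

*4) Comparison with the MF approximation.* The time $T^{\rm cut}_\theta$ is at most four times the characteristic time $T^{\rm MF}_\theta$ targeted by MF-TaS, and it can be smaller by an unbounded factor.

## 2. Related Work

MAMABs with factored rewards were introduced by Bargiacchi et al. (2018). The closest work to ours is that of Vannella et al. (2023a), whose model and lower bound we start from. Vannella et al. (2023b) treat regret in the same model. MAMABs are combinatorial semi-bandits, for which asymptotically optimal identification algorithms are known (Jourdan et al., 2021; Tzeng et al., 2023). In all these works, one learner sees every reward.

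In multi-player bandits, agents can exchange bits through collisions (Boursier & Perchet, 2019), and the centralized regret is then asymptotically achievable (Wang et al., 2020). Xu et al. (2026) study identification of the best joint actions without communication. Each of their players receives a sample of the reward of the whole joint action, so a common sample lets the team act as one learner. In our setting, agents observe different parts of the objective. Our lower bounds can exceed the centralized one for this reason.

Several of our tools have precedents. Marden et al. (2014) use *content* agents, who follow a plan, and *discontent* agents, who play uniformly and thereby unsettle the others. They assume an interdependence condition related to ours. Bistritz & Leshem (2018) bring these dynamics to bandits. Making a cheap guess and then verifying it is classical in feedback coding (Yamamoto & Itoh, 1979) and is used for bandits by Karnin (2016). Our lower bound combines the change of measure of Kaufmann et al. (2016) with a duplication of agents, in the spirit of Fischer et al. (1986). To our knowledge, the cut characterization and the exact ratio are new.

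## 3. Problem Setting

**Model and reward structure.** There are $N$ agents with $K\ge2$ actions each, and $\mathcal A=[K]^N$. There are $\rho$ nonempty groups $\mathcal S_e\subseteq[N]$ of size at most $d$, where $d\ge 2$. The factor graph joins each group to its members, and we assume that it is connected. Let $\tilde A=\sum_eK^{|\mathcal S_e|}$.

When $a\in\mathcal A$ is played, group $e$ produces a reward with law $\mathcal N(\theta_e(a),1)$, where $\theta_e(a)$ depends only on $a_e=(a_i)_{i\in\mathcal S_e}$. The noise is independent across groups and rounds. An instance is thus a vector $\theta\in\mathbb R^{\tilde A}$, and we write $\theta(a)=\sum_e\theta_e(a)$. Let $a^\star_\theta$, or simply $a^\star$, be the lexicographically first maximizer of $\theta(\cdot)$. Set $\Delta(a)=\theta(a^\star)-\theta(a)$ and $\Delta_{\min}=\min_{a\ne a^\star}\Delta(a)$.

The weakest interaction in $\theta$ is
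$$\eta_\theta=\min_{e\in[\rho]}\ \min_{j\in\mathcal S_e}\ \max\{\theta_e(b')-\theta_e(b):\ b,b'\text{ differ only in coordinate }j\}.$$
Let $\mathcal M$ be the set of instances with $\Delta_{\min}>0$ and $\eta_\theta>0$. The second condition says that every edge of the factor graph is a real dependence. The set $\mathcal M$ is open and dense, and its complement has measure zero.

**Silent algorithms.** Agents know the graph, their own index and $\delta$. They share a clock and may share a random seed. In each round, agent $i$ observes the rewards of the groups that contain it, and all members of a group see the same sample. Its actions are functions of the seed and of its past observations.

At a stopping time $\tau_i$ of its own observations, agent $i$ irrevocably announces $\hat a_i\in[K]$. The other agents do not see this announcement, and agent $i$ keeps playing. The run ends at $\tau=\max_i\tau_i$.

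**Definition 3.1.** A silent algorithm is $\delta$-PAC if $\mathbb P_\theta(\tau<\infty)=1$ and $\mathbb P_\theta(\hat a\ne a^\star_\theta)\le\delta$ for every $\theta\in\mathcal M$.

**The centralized benchmark.** Let $\Lambda$ be the set of distributions on $\mathcal A$, and let $\tilde w_e$ be the marginal of $w\in\Lambda$ on $\mathcal S_e$. Let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler divergence. Vannella et al. (2023a, Theorem 4.1) show that centralized $\delta$-PAC algorithms satisfy $\mathbb E_\theta[\tau]\ge2T^\star_\theta\,\mathrm{kl}(1-\delta,\delta)$ for $\delta<1/2$, where
$$T^\star_\theta=\inf_{w\in\Lambda}\max_{a\ne a^\star}\frac{\sum_{e:a_e\ne a^\star_e}\big(\tilde w_{e,a_e}^{-1}+\tilde w_{e,a_e^\star}^{-1}\big)}{\Delta(a)^2}.\tag{1}$$
This bound is asymptotically attainable (Jourdan et al., 2021). The time $T^{\rm MF}_\theta$ is obtained from (1) by restricting $w$ to product distributions and replacing $\Delta(a)$ by $\Delta_{\min}$.

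## 4. Sample Complexity Lower Bound

Every set of agents must justify its announcements using only the rewards it sees. Our bound expresses this requirement.

**Notations.** For a nonempty $U\subseteq[N]$, let $E_U=\{e:\mathcal S_e\cap U\ne\emptyset\}$. The action $(x_U,y_{-U})$ agrees with $x$ on $U$ and with $y$ elsewhere. Let $u$ be the uniform distribution on $\mathcal A$. Define
$$B_U(\theta)=\big\{\nu\in\mathbb R^{\tilde A}:\ \exists a\text{ with }a_U\ne (a^\star_\theta)_U\text{ and }\nu(a)\ge\nu((a^\star_\theta)_U,a_{-U})\big\},$$
$$D_U(\theta,\nu,w)=\sum_{e\in E_U}\mathbb E_{x\sim w,\ \xi\sim u}\Big[\big(\theta_e(x)-\nu_e(x_U,\xi_{-U})\big)^2\Big],$$
where $x$ and $\xi$ are independent. The quantity $D_U$ compares two situations from the viewpoint of $U$. In one, the instance is $\theta$ and everybody follows $w$. In the other, the instance is $\nu$ and the agents outside $U$ play uniformly. Set
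$$\psi_U(\theta,w)=\inf_{\nu\in B_U(\theta)}D_U(\theta,\nu,w),\qquad\psi(\theta,w)=\min_{U\ne\emptyset}\psi_U(\theta,w).$$

**Theorem 4.1.** *Let $\delta<1/2$. Every silent $\delta$-PAC algorithm satisfies, for all $\theta\in\mathcal M$,*
$$\mathbb E_\theta[\tau]\ge\tfrac12\,T^{\rm cut}_\theta\,\mathrm{kl}(1-\delta,\delta),\qquad\text{where}\quad\frac1{T^{\rm cut}_\theta}=\sup_{w\in\Lambda}\psi(\theta,w).$$

The proof is in App. A.2. It uses an explicit form of $\psi_U$. Fix $U$ and an allocation $w$ of full support. For $e\in E_U$ and $x\sim w$, let
$$k_e=K^{|\mathcal S_e\setminus U|},\qquad p_e(a)=\mathbb P(x_{\mathcal S_e\cap U}=a_{\mathcal S_e\cap U}),\qquad\bar\theta_e(a)=\mathbb E[\theta_e(x)\mid x_{\mathcal S_e\cap U}=a_{\mathcal S_e\cap U}].$$
Let $F(a)$ be the set of groups $e$ with $a_{\mathcal S_e\cap U}\ne a^\star_{\mathcal S_e\cap U}$. Finally, put
$$\bar\Delta(a)=\sum_{e\in F(a)}\big(\bar\theta_e(a^\star)-\bar\theta_e(a)\big),\qquad\sigma_U^2(w)=\sum_{e\in E_U}\mathbb E\big[(\theta_e(x)-\bar\theta_e(x))^2\big].$$

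**Lemma 4.2.** *If $w$ has full support, then*
$$\psi_U(\theta,w)=\sigma_U^2(w)+\min_{a:\,a_U\ne a^\star_U}\frac{\bar\Delta(a)_+^2}{\sum_{e\in F(a)}k_e\big(p_e(a)^{-1}+p_e(a^\star)^{-1}\big)}.\tag{2}$$

The proof is in App. B.1. The first term is the power of the signal that the outside agents send across the cut. The second measures how fast $U$ can confirm its best action without knowing what they play. For $U=[N]$ we recover (1), so $1/T^\star_\theta=\sup_w\psi_{[N]}(\theta,w)$.

## 5. The Price of Silence

**Upper bounds.** The next result, proved in App. B.2, compares $T^{\rm cut}_\theta$ with the centralized quantities.

**Theorem 5.1.** *For every $\theta\in\mathcal M$, we have $T^\star_\theta\le T^{\rm cut}_\theta$, and:*

*(i) $T^{\rm cut}_\theta\le K^{d-1}T^\star_\theta$;*

*(ii) $T^{\rm cut}_\theta\le T^\star_\theta+2K^d/\eta_\theta^2$;*

*(iii) $T^{\rm cut}_\theta\le4\tilde A/\Delta_{\min}^2\le4T^{\rm MF}_\theta$.*

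By (ii), $T^{\rm cut}_\theta$ is close to $T^\star_\theta$ when the interactions are strong. By (i), the ratio stays bounded when they are weak. Neither comparison involves the number of agents or the diameter of the graph.

**An extremal example.** Fix an integer $m$. Group $0$ consists of agents $1,\dots,d$. Each agent $j\in\{2,\dots,d\}$ also belongs to $m$ pendant groups $\{j,\ell\}$, each with a new agent $\ell$. The factor graph is a tree. Let $f(1)=2$, $f(2)=0$ and $f(b)=-m$ for $b\ge3$. Define
$$\theta_0(a)=f(a_1)+\tfrac1m\mathbb 1\{a_2=\dots=a_d=1\},\qquad\theta_{\{j,\ell\}}(a)=m\,\mathbb 1\{a_j=a_\ell=1\}.\tag{3}$$

**Theorem 5.2.** *Let $K,d\ge2$, $m\ge4K^d$ and $\delta<1/2$. The instance (3) lies in $\mathcal M$, and every silent $\delta$-PAC algorithm satisfies*
$$\mathbb E_\theta[\tau]\ge\frac{1-1/m}{K^{1-d}+(d+2)/m}\cdot2T^\star_\theta\,\mathrm{kl}(1-\delta,\delta).$$

The fraction tends to $K^{d-1}$ as $m\to\infty$. The proof is in App. A.3.

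In this example, a central learner quickly finds that agents $2,\dots,d$ should play action 1. Only two arms then remain to be compared. Agent 1, however, does not see the pendant rewards, and its neighbors have almost no means of reassuring it. It must allow enough time for the comparison to be made in each of their $K^{d-1}$ configurations.

The example also separates $T^{\rm cut}_\theta$ from $T^{\rm MF}_\theta$. Here $\Delta_{\min}=2$ and $\tilde A\ge4m$, so $T^{\rm MF}_\theta\ge m$ by Theorem 5.1(iii). On the other hand, App. A.3 gives $T^\star_\theta\le2$, so $T^{\rm cut}_\theta\le2K^{d-1}$.

## 6. The VoP Algorithm

VoP first spreads a rough estimate of $\theta$ through the rewards, without trying to make the transmissions $\delta$-reliable. Each agent then checks that its rewards behave as the estimate predicts. An agent that finds a discrepancy *protests* by cycling uniformly through its actions.

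Let $L=\log(1/\delta)$. The algorithm runs in epochs $n=n_0,n_0+1,\dots$, where $n_0=\lceil(1+L)^{1/5}\rceil$. Every phase has a predetermined length, and no data are carried between epochs.

The agents also fix a *balanced* list $\Xi$ of global actions: for every group $e$, all values of $a_e$ occur equally often in $\Xi$. App. C.1 recalls a construction whose size is polynomial in $N$ for fixed $K$ and $d$.

> **Algorithm 1** VoP, as run by agent $i$
>
> **for** $n=n_0,n_0+1,\dots$ **do**
> 1. Estimate the local means, exchange tables, and become content or discontent (§6.1).
> 2. If content, compute a plan from the table (§6.2).
> 3. In each verification block, follow the plan if content and protest otherwise. After the block, update the mood (§6.2) and apply the stopping rule (§6.3).

### 6.1. Parameter estimation

**Local estimates.** Each entry of $\Xi$ is played $n^3$ times, in a fixed order. The members of group $e$ compute the empirical mean of each group action and round it to the nearest point of $\{k/n:k\in\mathbb Z,\ |k|\le n^2\}$. They all obtain the same estimate $\hat\theta_e$. Here and below, ties are broken by a common fixed rule.

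**Sending a bit.** For $j\in\mathcal S_e$, let $b^0,b^1$ be group actions that differ only in coordinate $j$ and maximize $\hat\theta_e(b^1)-\hat\theta_e(b^0)$. To send a bit $c$ on $e$, agent $j$ plays $b^c_j$ for $n$ rounds. The other members play the coordinates common to $b^0$ and $b^1$, and all remaining agents play 1. Every member, *including the sender*, decodes 1 if the average reward exceeds $(\hat\theta_e(b^0)+\hat\theta_e(b^1))/2$, and 0 otherwise.

**Exchanging tables.** Each agent holds a table with $\tilde A$ entries. Initially it contains the estimates for the agent's own groups, and blanks elsewhere. An entry is coded with $\lceil\log_2(2n^2+2)\rceil$ bits, and unused codewords are read as blanks.

In a *sweep*, the pairs $(j,e)$ with $j\in\mathcal S_e$ are taken in a fixed order, and $j$ sends its table on $e$. During the first $N$ sweeps, agents fill their blanks from the tables they decode. One more sweep is then made without updates. An agent becomes *content* if its table has no blank and equals every table it decoded in this last sweep, including its own transmissions. Otherwise it becomes *discontent*.

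### 6.2. Sampling Rule

**The plan.** A content agent with table $\mu$ chooses a list $x^1,\dots,x^n\in\mathcal A$ whose empirical distribution $w$ maximizes $\psi(\mu,w)$. It sets
$$\kappa=\Big(\sqrt{\psi(\mu,w)}-2\sqrt\rho/n\Big)_+^2.$$

**Verification.** There are $H_n=n+\lceil L\rceil$ blocks, each of length $\ell_n=n^4|\Xi|$. A block contains one *cell* of $n^3$ rounds for each pair $(l,\xi)\in[n]\times\Xi$. In this cell, agent $i$ plays $x^l_i$ if it is content and $\xi_i$ otherwise.

After the block, a content agent performs a *check* for each of its groups $e$ and each cell $(l,\xi)$: the average reward must be within $2/n$ of $\mu_e(x^l)$. If any check fails, the agent is discontent for the rest of the epoch.

### 6.3. Stopping and Decision Rules

Consider an agent $i$ that has not yet announced and is still content after block $s$. It announces $\hat a_i=(a^\star_\mu)_i$ if
$$(s-N)\,\ell_n\,\kappa\ge2\beta_n,\qquad\text{where }\beta_n=L+\log\big(N2^nH_n^N\big).\tag{4}$$
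Announcing does not change its later actions.

### 6.4. Sample complexity guarantees

**Theorem 6.1.** *VoP is silent, deterministic and $\delta$-PAC. For all $\theta\in\mathcal M$ and $\delta\in(0,1)$,*
$$\mathbb E_\theta[\tau]\le2T^{\rm cut}_\theta\log(1/\delta)+C_\theta\big(1+\log(1/\delta)\big)^{4/5}.$$
*For fixed $K$ and $d$, the constant $C_\theta$ is polynomially bounded in $N$, $\rho$, $\|\theta\|_\infty$, $1/\Delta_{\min}$ and $1/\eta_\theta$.*

Correctness is proved in App. C and the bound on $\mathbb E_\theta[\tau]$ in App. D. The analysis does not require a protest to reach everybody. Wherever it stops spreading, it defines a cut, and $\psi$ accounts for all cuts.

Since $\mathrm{kl}(1-\delta,\delta)\sim\log(1/\delta)$, Theorems 5.1(i), 5.2 and 6.1 give the exact price of silence.

**Corollary 6.2.** *Let $K,d\ge2$. On every connected factor graph with groups of size at most $d$, VoP satisfies*
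$$\limsup_{\delta\to0}\frac{\mathbb E_\theta[\tau]}{2T^\star_\theta\log(1/\delta)}\le K^{d-1}\qquad\text{for all }\theta\in\mathcal M.$$
*For every $\alpha<K^{d-1}$, there are a tree with groups of size at most $d$ and an instance $\theta\in\mathcal M$ on which the lower limit of this ratio exceeds $\alpha$ for every family of silent $\delta$-PAC algorithms.*

## 7. Conclusions

For instances in $\mathcal M$, we determined the high-confidence sample complexity of silent best arm identification within a factor 4. We also showed that its worst-case ratio to the centralized optimum is exactly $K^{d-1}$.

The following questions remain open: (i) closing the factor 4 on individual instances, (ii) removing the dependence of the lower-order term on $\eta_\theta$, (iii) computing the plan efficiently, and (iv) treating agents that see different samples of a group's reward, or that must stop exploring once they announce.

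## References

Bargiacchi, E., Verstraeten, T., Roijers, D., Nowé, A., and van Hasselt, H. Learning to coordinate with coordination graphs in repeated single-stage multi-agent decision problems. In *Proc. of ICML*, 2018.

Bistritz, I. and Leshem, A. Distributed multi-player bandits: a game of thrones approach. In *Proc. of NeurIPS*, 2018.

Boursier, E. and Perchet, V. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In *Proc. of NeurIPS*, 2019.

Fischer, M. J., Lynch, N. A., and Merritt, M. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1986.

Garivier, A. and Kaufmann, E. Optimal best arm identification with fixed confidence. In *Proc. of COLT*, 2016.

Jourdan, M., Mutný, M., Kirschner, J., and Krause, A. Efficient pure exploration for combinatorial bandits with semi-bandit feedback. In *Proc. of ALT*, 2021.

Karnin, Z. S. Verification based solution for structured MAB problems. In *Proc. of NeurIPS*, 2016.

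Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

Marden, J. R., Young, H. P., and Pao, L. Y. Achieving Pareto optimality through distributed learning. *SIAM J. Control Optim.*, 2014.

Tzeng, R.-C., Wang, P.-A., Proutiere, A., and Lu, C.-J. Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits. In *Proc. of NeurIPS*, 2023.

Vannella, F., Proutiere, A., and Jeong, J. Best arm identification in multi-agent multi-armed bandits. In *Proc. of ICML*, 2023a.

Vannella, F., Proutiere, A., and Jeong, J. Statistical and computational trade-off in multi-agent multi-armed bandits. In *Proc. of NeurIPS*, 2023b.

Wang, P.-A., Proutiere, A., Ariu, K., Jedra, Y., and Russo, A. Optimal algorithms for multiplayer multi-armed bandits. In *Proc. of AISTATS*, 2020.

Xu, L., Nguyen, J., and Chang, W. The price of decentralization in top-$K$ arm identification. arXiv:2608.22120, 2026.

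Yamamoto, H. and Itoh, K. Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Trans. Inf. Theory*, 1979.

## A. Lower Bound Proofs

We first prove a change-of-measure inequality for a cut (App. A.1). We then deduce Theorem 4.1 (App. A.2) and Theorem 5.2 (App. A.3).

### A.1. A change of measure across a cut

For a nonempty $U\subseteq[N]$, define
$$c_\nu(x,y)=\sum_{e\in E_U}\big(\theta_e(x)-\nu_e(y)\big)^2+\sum_{e\notin E_U}\nu_e(y)^2.$$

**Lemma A.1.** *Fix $U$, a silent $\delta$-PAC algorithm with $\delta<1/2$, and $\theta\in\mathcal M$ with $\mathbb E_\theta[\tau]<\infty$. Let $(x_t)$ be the actions of a run on $\theta$. On an enlarged probability space, there is a sequence of actions $(y_t)$, with $y_{t,U}=x_{t,U}$, such that*
$$\mathbb E\Big[\sum_{t\le\tau}c_\nu(x_t,y_t)\Big]\ge2\,\mathrm{kl}(1-\delta,\delta)\tag{5}$$
*holds simultaneously for all $\nu\in\mathbb R^{\tilde A}$ satisfying*
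$$\max_{a:\,a_U\ne a^\star_U}\nu(a)\ \ge\max_{a:\,a_U=a^\star_U}\nu(a).\tag{6}$$

*Proof.* **1) The doubled system.** Keep the agents of $U$, and make two copies of each other agent. All of them run the algorithm with the same seed.

In each round, a group $e\in E_U$ produces one reward, shown to its members in $U$ and to both copies of its other members. A group $e\notin E_U$ produces two rewards, one for the first copies of its members and one for the second copies.

Let $x_t$ be the action formed by $U$ and the first copies, and let $y_t$ be the action formed by $U$ and the second copies. We define two laws. Given the past, the rewards are independent unit-variance Gaussians with the following means.

| Law | $e\in E_U$ | $e\notin E_U$, first reward | $e\notin E_U$, second reward |
|---|---|---|---|
| $Q$ | $\theta_e(x_t)$ | $\theta_e(x_t)$ | $0$ |
| $Q_\nu$ | $\nu_e(y_t)$ | $\theta_e(x_t)$ | $\nu_e(y_t)$ |

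Under $Q$, the agents of $U$ and the first copies form a run on $\theta$. Under $Q_\nu$, the agents of $U$ and the second copies form a run on $\nu$. The expectation in (5) is under $Q$, which does not depend on $\nu$.

**2) The change-of-measure argument.** Suppose first that $\nu\in\mathcal M$ and that (6) is strict. Let $\tau$ be the time of the last announcement among $U$ and the first copies. Define $\mathcal E_n=\{\tau\le n,\ \hat a_U=a^\star_U\}$.

The announcement $a^\star_U$ is wrong for $\nu$, so $Q_\nu(\mathcal E_n)\le\delta$. Also, $\lim_nQ(\mathcal E_n)\ge1-\delta$. The chain rule and the data-processing inequality, applied to the history up to $\tau\wedge n$, give
$$\tfrac12\,\mathbb E_Q\Big[\sum_{t\le\tau\wedge n}c_\nu(x_t,y_t)\Big]\ge\mathrm{kl}\big(Q(\mathcal E_n),Q_\nu(\mathcal E_n)\big).$$
Letting $n\to\infty$ yields (5).

**3) Passing to the closure.** Now let $\nu$ satisfy (6), and let $a$ attain the left-hand maximum. Choose $i\in U$ with $a_i\ne a_i^\star$ and a group $e$ containing $i$. Any increase of the entry $\nu_e(a)$ makes (6) strict. Since $\mathcal M$ is dense, $\nu$ is a limit of parameters covered by Step 2. The left side of (5) is continuous in $\nu$ because $\mathbb E_Q[\tau]<\infty$. ∎

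### A.2. Proof of Theorem 4.1

*Proof.* We may assume that $\mathbb E_\theta[\tau]<\infty$. Lemma A.1 with $\nu=0$ shows that $\mathbb E_\theta[\tau]>0$.

**1) Choosing the cut.** Let $v_x=\mathbb E_\theta[\sum_{t\le\tau}\mathbb 1\{x_t=x\}]/\mathbb E_\theta[\tau]$. Write $\iota_a$ for the point mass at $a$. For $\zeta\in(0,1)$, set
$$w=\tfrac{1-\zeta}2\,v+\tfrac\zeta2\,u+\tfrac12\,\iota_{a^\star}.$$
Choose $U$ attaining $\psi(\theta,w)$ and $a$ attaining the minimum in (2). The quantities $p_e$, $\bar\theta_e$ and $\bar\Delta$ below refer to this $w$ and this $U$.

Let $W=\sum_{e\in F(a)}k_e/p_e(a)$. For $e\in F(a)$ we have $p_e(a^\star)\ge1/2\ge p_e(a)$, so the denominator in (2) is at most $2W$. Therefore
$$\sigma_U^2(w)+\frac{\bar\Delta(a)_+^2}{W}\le2\psi(\theta,w)\le\frac2{T^{\rm cut}_\theta}.\tag{7}$$

**2) Hiding an improvement.** Set $h_e=\bar\Delta(a)_+k_e/(p_e(a)W)$ for $e\in F(a)$, and $h_e=0$ otherwise. Then $\sum_eh_e=\bar\Delta(a)_+$. For $z\in\mathcal A$, define
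$$\nu^z_e(b)=\bar\theta_e(b)+h_e\,\mathbb 1\{b_e=(a_U,z_{-U})_e\}\quad(e\in E_U),\qquad\nu^z_e=0\quad(e\notin E_U).$$
The function $\bar\theta_e$ depends only on coordinates in $U$. Hence, for every $b$ with $b_U=a^\star_U$,
$$\nu^z(a_U,z_{-U})-\nu^z(b)=\bar\Delta(a)_+-\bar\Delta(a)\ge0.$$
Thus every $\nu^z$ satisfies (6).

**3) Averaging over $z$.** Fix $x,y$ with $x_U=y_U$, and let $I_e(x)=\mathbb 1\{x_{\mathcal S_e\cap U}=a_{\mathcal S_e\cap U}\}$. A uniform $z$ agrees with $y$ on $\mathcal S_e\setminus U$ with probability $1/k_e$. So the average of $c_{\nu^z}(x,y)$ over $z$ does not depend on $y$, and equals
$$g(x)=\sum_{e\in E_U}\Big[(\theta_e(x)-\bar\theta_e(x))^2+\frac{I_e(x)}{k_e}\Big(h_e^2-2h_e\big(\theta_e(x)-\bar\theta_e(x)\big)\Big)\Big].$$
As an average of nonnegative quantities, $g$ is nonnegative. Under $w$, the terms linear in $h_e$ have mean zero, by the definition of $\bar\theta_e$. Consequently,
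$$\mathbb E_w[g]=\sigma_U^2(w)+\sum_{e\in F(a)}\frac{p_e(a)h_e^2}{k_e}=\sigma_U^2(w)+\frac{\bar\Delta(a)_+^2}W.$$
Average (5) over $z$, and use $v\le2w/(1-\zeta)$ together with (7):
$$2\,\mathrm{kl}(1-\delta,\delta)\le\mathbb E_\theta[\tau]\,\mathbb E_v[g]\le\frac{4\,\mathbb E_\theta[\tau]}{(1-\zeta)T^{\rm cut}_\theta}.$$
Letting $\zeta\to0$ completes the proof. ∎

### A.3. Proof of Theorem 5.2

*Proof.* **1) The centralized time.** Every factor in (3) depends on each of its agents, and $a^\star=(1,\dots,1)$ maximizes every factor. The action $a'=(2,1,\dots,1)$ has gap 2.

Consider any other $a\ne a^\star$, and let $q$ be the number of pendant groups on which it differs from $a^\star$. If $q=0$, then $a_1\ge3$. In all cases, $\Delta(a)\ge m\max(1,q)$. In particular, $\theta\in\mathcal M$.

In (1), take $w=\frac{1-1/m}2(\iota_{a^\star}+\iota_{a'})+\frac1mu$. The ratio for $a'$ is at most $1/(1-1/m)$. Every group action has probability at least $1/(mK^d)$, so each remaining ratio is at most
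$$\frac{2(q+1)mK^d}{m^2\max(1,q)^2}\le\frac{4K^d}m\le1.$$
Hence $T^\star_\theta\le1/(1-1/m)$.

**2) The confusing parameters.** Take $U=\{1\}$, so that $E_U=\{0\}$. For $z=(z_2,\dots,z_d)\in[K]^{d-1}$, define
$$\nu^z_0(a)=\begin{cases}1&\text{if }a_1\in\{1,2\}\text{ and }(a_2,\dots,a_d)=z,\\f(a_1)&\text{otherwise,}\end{cases}\qquad\nu^z_{\{j,\ell\}}(a)=\tfrac1m\mathbb 1\{a_j=z_j\}.$$
The pendant groups of agent $j$ contribute 1 in total if $a_j=z_j$, and 0 otherwise. An action with $a_1\in\{1,2\}$ and $(a_2,\dots,a_d)=z$ therefore has value $d$. Any other action with $a_1=1$ has value at most $2+(d-2)=d$. So $\nu^z$ satisfies (6).

**3) Their average cost.** If $x_1=y_1$, then
$$|\theta_0(x)-\nu^z_0(y)|\le\mathbb 1\{(y_2,\dots,y_d)=z\}+1/m.$$
The pendant groups contribute at most $(d-1)/m$ to $c_{\nu^z}(x,y)$. Therefore
$$c_{\nu^z}(x,y)\le\mathbb 1\{(y_2,\dots,y_d)=z\}+(d+2)/m.$$
Averaging (5) over $z$ gives
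$$\mathbb E_\theta[\tau]\big(K^{1-d}+(d+2)/m\big)\ge2\,\mathrm{kl}(1-\delta,\delta).$$
The theorem follows because $(1-1/m)T^\star_\theta\le1$. ∎

## B. Properties of $T^{\rm cut}_\theta$

This appendix proves Lemma 4.2 and Theorem 5.1. The function $D_U$ is linear in $w$ with nonnegative coefficients. So, for $c\ge0$,
$$w'\ge cw\text{ coordinatewise}\quad\Longrightarrow\quad\psi_U(\theta,w')\ge c\,\psi_U(\theta,w).\tag{8}$$
In particular, suprema over $w$ may be restricted to allocations of full support.

### B.1. Proof of Lemma 4.2

*Proof.* Write $\nu_e=\bar\theta_e+\phi_e$ for $e\in E_U$. The variable $\theta_e(x)-\bar\theta_e(x)$ has mean zero given $(x_{\mathcal S_e\cap U},\xi)$. Hence
$$D_U(\theta,\nu,w)=\sigma_U^2(w)+\sum_{e\in E_U}\ \sum_{b\in[K]^{\mathcal S_e}}\frac{p_e(b)}{k_e}\,\phi_e(b)^2.\tag{9}$$
For a fixed $a$ with $a_U\ne a^\star_U$, the condition $\nu(a)\ge\nu(a^\star_U,a_{-U})$ reads
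$$\sum_{e\in F(a)}\big(\phi_e(a)-\phi_e(a^\star_U,a_{-U})\big)\ge\bar\Delta(a).$$
The entries in this sum are distinct, and their weights in (9) are $p_e(a)/k_e$ and $p_e(a^\star)/k_e$. By Cauchy–Schwarz and its equality case, the least possible value of the double sum in (9) is the fraction in (2). Minimizing over $a$ proves the lemma. ∎

### B.2. Proof of Theorem 5.1

*Proof.* The inequality $\psi\le\psi_{[N]}$ gives $T^\star_\theta\le T^{\rm cut}_\theta$.

**(i)** Let $\nu\in B_U(\theta)$, and let $a$ be an action witnessing this. Define $\nu'_e(b)=\nu_e(b_U,a_{-U})$ for $e\in E_U$, and $\nu'_e=\theta_e$ otherwise. Groups outside $E_U$ cancel on both sides of
$$\nu'(a_U,a^\star_{-U})-\nu'(a^\star)=\nu(a)-\nu(a^\star_U,a_{-U})\ge0.\tag{10}$$
So $\nu'\in B_{[N]}(\theta)$.

For $e\in E_U$, the action $\xi$ agrees with $a$ on $\mathcal S_e\setminus U$ with probability $1/k_e\ge K^{1-d}$. Keeping only this event in the $e$-th term of $D_U$ gives
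$$D_U(\theta,\nu,w)\ge K^{1-d}D_{[N]}(\theta,\nu',w)\ge K^{1-d}\psi_{[N]}(\theta,w).$$
Minimize over $\nu$ and $U$, and take the supremum over $w$.

**(ii)** Let $U\ne[N]$. By connectivity, some $e\in E_U$ contains an agent $j\notin U$. There are two group actions that differ only at $j$ and whose means differ by at least $\eta_\theta$. They have the same value of $\bar\theta_e$, and each has probability at least $K^{-d}$ under $u$. With $c=2K^d/\eta_\theta^2$, this gives
$$\psi_U(\theta,u)\ge\sigma_U^2(u)\ge1/c.$$
By (8), for all $w\in\Lambda$ and $\gamma\in[0,1]$,
$$\psi\big(\theta,(1-\gamma)w+\gamma u\big)\ge\min\big\{(1-\gamma)\psi_{[N]}(\theta,w),\ \gamma/c\big\}.$$
Take the supremum over $w$ with $\gamma=c/(c+T^\star_\theta)$.

**(iii)** Let $\nu\in B_U(\theta)$ have witness $a$. Let $\pi:\mathcal A\to\mathcal A$ exchange the values $a_j$ and $a^\star_j$ in each coordinate $j\notin U$. Define $\nu'_e=\nu_e\circ\pi$ for $e\in E_U$, and $\nu'_e=\theta_e$ otherwise. Then (10) holds again. Since $\xi$ is uniform, $D_U(\theta,\nu,u)=D_U(\theta,\nu',u)$. By (9), with norms in $L^2(u)$,
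$$D_U(\theta,\nu',u)=\sum_{e\in E_U}\big(\|\theta_e-\bar\theta_e\|^2+\|\bar\theta_e-\nu'_e\|^2\big)\ge\tfrac12D_{[N]}(\theta,\nu',u).$$
By (2), $\psi_{[N]}(\theta,u)\ge\Delta_{\min}^2/(2\tilde A)$. Hence $\psi(\theta,u)\ge\Delta_{\min}^2/(4\tilde A)$.

It remains to show that $T^{\rm MF}_\theta\ge\tilde A/\Delta_{\min}^2$. Take a product allocation with marginals $v_i$. For each $i$, let $a_i$ be the least likely action other than $a^\star_i$. Then $v_i(a_i^\star)+(K-1)v_i(a_i)\le1$. For a group $e$ of size $r$, the AM–GM inequality gives
$$\tilde w_{e,a_e^\star}^{1/r}+(K-1)\,\tilde w_{e,a_e}^{1/r}\le1.$$
One of these two marginal probabilities is therefore at most $K^{-r}$. Since $a$ differs from $a^\star$ on every group, its numerator in (1) is at least $\tilde A$. ∎

## C. Sampling Rule Analysis

We construct the list $\Xi$, show that content neighbors agree, and bound the error probability.

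### C.1. A balanced list

We use the standard polynomial construction of $d$-wise independent variables. Let $r=\lceil\log_2(N+1)\rceil$. For each prime power $q$ in the factorization of $K$, evaluate all polynomials of degree less than $d$ over $\mathbb F_{q^r}$ at $N$ distinct points. Keep one $\mathbb F_q$-coordinate of each value. In the resulting list, any set of at most $d$ coordinates is uniformly distributed. The product of these lists over $q$ is balanced and has size $K^{dr}$.

### C.2. Agreement

**Lemma C.1.** *Two content agents that share a group have the same table, and hence the same plan, for every realization of the rewards.*

*Proof.* Consider any transmission on that group during the last sweep. Both agents see the same rewards and use the same threshold, so they decode the same table. Each agent is content only if its own table equals the decoded one. ∎

### C.3. Error probability

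**Lemma C.2.** *For every $\theta\in\mathcal M$, the probability that some agent makes a wrong announcement is at most $\delta$.*

*Proof.* Fix an epoch $n$ and an agent $i$, and condition on the history before verification. A wrong announcement by $i$ in this epoch requires that it be content, with a table $\mu$ such that $(a^\star_\mu)_i\ne(a^\star_\theta)_i$. Assume this. Let $x^1,\dots,x^n$, $w$ and $\kappa$ be its plan. Let $s\le H_n$ be the first block satisfying (4). If there is none, $i$ does not announce in this epoch. Otherwise $s>N$, and $s$ is fixed by the conditioning.

**1) One block.** Suppose that $i$ is content at the start of a block. Let $U$ be its connected component among the content agents, two agents being adjacent when they share a group. By Lemma C.1, every agent of $U$ follows the plan of $i$. Every member of a group in $E_U$ that lies outside $U$ is discontent. So, in cell $(l,\xi)$, each group $e\in E_U$ has true mean $\theta_e(x^l_U,\xi_{-U})$.

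Call the block *quiet* if $i$ is content at its start and all checks made by agents of $U$ succeed. Set
$$Z_{e,l,\xi}=\big|\mu_e(x^l)-\theta_e(x^l_U,\xi_{-U})\big|,\qquad\|Z\|^2=\frac1{n|\Xi|}\sum_{e\in E_U}\sum_{l,\xi}Z_{e,l,\xi}^2.$$
Since $i\in U$, the action $a^\star_\theta$ witnesses $\theta\in B_U(\mu)$. Since $\Xi$ is balanced,
$$\|Z\|^2=D_U(\mu,\theta,w)\ge\psi(\mu,w).$$
The triangle inequality then gives $\|(Z-2/n)_+\|^2\ge\kappa$.

Given the past, the cell averages of the different groups and cells are independent Gaussians of variance $n^{-3}$. The check indexed by $(e,l,\xi)$ succeeds with probability at most $\exp(-n^3(Z_{e,l,\xi}-2/n)_+^2/2)$. Multiplying these bounds, the block is quiet with conditional probability at most $\exp(-\ell_n\kappa/2)$. This bound does not depend on $U$.

**2) All blocks.** Within an epoch, $U$ can only shrink, and it loses an agent after each block that is not quiet. If $i$ is still content after block $s$, then at least $s-N$ of the first $s$ blocks were quiet. By a union bound over the choice of these blocks and successive conditioning, this has probability at most
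$$\binom sN\exp\big(-(s-N)\ell_n\kappa/2\big)\le H_n^N\exp(-\beta_n)=\frac\delta{N2^n}.$$
Summing over $i$ and $n\ge1$ proves the lemma. ∎

## D. Sample Complexity Upper Bound

We now bound $\mathbb E_\theta[\tau]$. The bound implies almost sure termination, so with Lemma C.2 it completes the proof of Theorem 6.1.

*Proof.* Write $T=T^{\rm cut}_\theta$. Below, $C\ge1$ denotes a quantity that may change from line to line, does not depend on $n$ or $\delta$, and is polynomially bounded as in the theorem. By Theorem 5.1(iii), $T\le C$. Let $n_\theta$ be a sufficiently large quantity of the same kind.

For $n\ge n_0$, we have $1+L\le n^5$. Hence $H_n\le2n^5$ and $\beta_n\le L+Cn$. Epoch $n$ spends at most $Cn^3$ rounds before verification and at most $Cn^9$ rounds in total.

**1) Good epochs.** Call epoch $n$ *good* if $n\ge n_\theta$ and the following noise averages are small in absolute value:

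- at most $1/(2n)$ for every empirical mean used in the local estimates;
- less than $\eta_\theta/4$ for every transmitted bit;
- at most $1/n$ for every group in every verification cell.

For $n\ge n_\theta$, Gaussian tail bounds show that the epoch is bad with probability at most
$$2\tilde A\exp(-n/8)+Cn\exp(-n\eta_\theta^2/32)+2\rho H_nn|\Xi|\exp(-n/2).$$
Enlarging $C$ to cover $n<n_\theta$, we obtain, for all $n\ge n_0$,
$$\mathbb P_\theta(\text{epoch }n\text{ is bad})\le Cn^6\exp(-n/C).\tag{11}$$

**2) In a good epoch, everybody stays content.** Since $n\ge\|\theta\|_\infty+1$, the rounded estimates satisfy $\|\hat\theta-\theta\|_\infty\le1/n$. For each bit, the true mean lies on the correct side of the decoding threshold, at distance at least $\eta_\theta/2-2/n\ge\eta_\theta/4$. All bits are therefore decoded correctly.

The graph is connected, so after $N$ sweeps every agent holds $\mu=\hat\theta$, and all become content. They follow the same plan. By induction over the blocks, each cell average is within $1/n$ of $\theta_e(x^l)$, and so every check succeeds.

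**3) The plan is nearly optimal.** Since $2\rho/n<\Delta_{\min}$, we have $a^\star_\mu=a^\star_\theta$. Thus $B_U(\mu)=B_U(\theta)$ for all $U$. By the triangle inequality,
$$\sqrt{\psi(\mu,w)}\ge\sqrt{\psi(\theta,w)}-\sqrt\rho/n\qquad\text{for all }w\in\Lambda.$$

The function $\psi(\theta,\cdot)$ depends only on the group marginals. By Carathéodory's theorem, any $w$ can therefore be replaced by an allocation with the same value and at most $\tilde A+1$ support points. Take $\lceil(n-\tilde A-1)w_x\rceil$ copies of each support point $x$, and pad the list to length $n$. Its empirical distribution is at least $(1-(\tilde A+1)/n)w$. By (8) and the choice of the plan,
$$\sqrt\kappa\ge\sqrt{\frac{1-(\tilde A+1)/n}{T}}-\frac{3\sqrt\rho}n.$$
For $n\ge n_\theta$, this gives $1/\kappa\le T+C/n$.

**4) The stopping time.** In a good epoch, condition (4) holds at block
$$s=N+\Big\lceil\frac{2\beta_n}{\kappa\ell_n}\Big\rceil\le N+1+\frac{C(L+n)}{n^4}\le H_n.$$
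Since $L/n\le n^4$, all agents have announced within
$$Cn^3+s\ell_n\le Cn^4+2(T+C/n)(L+Cn)\le2TL+Cn^4$$
rounds of the start of this epoch.

If epoch $n_0$ is good, then $\tau\le2TL+Cn_0^4$. Otherwise, $\tau$ is at most the sum, over all bad epochs $n$, of the lengths of epochs $n$ and $n+1$. By (11),
$$\mathbb E_\theta[\tau]\le2TL+Cn_0^4+C\sum_{n\ge1}n^{15}\exp(-n/C)\le2TL+C_\theta(1+L)^{4/5}.\qquad∎$$
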